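\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\D{\mathcal{D}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\pow}{pow}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{Learned local dictionaries triangulate the data manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distance-weighted $\ell_1$ penalty on the probability simplex represents a point by the vertices of a Delaunay simplex. Existing guarantees take the dictionary as given, assume that its Delaunay triangulation is unique, and bound the sparsity by the ambient dimension. We study the dictionary that is learned. For data near a closed $k$-dimensional submanifold of $\R^d$, and for any positive regularization parameter, we prove that every minimizer with enough atoms triangulates the manifold. The codes are unique and have at most $k+1$ nonzero entries. Their supports form a simplicial complex that is homeomorphic to the manifold, has well-shaped simplices, and approximates it to second order. No tangent space estimation, weighting or perturbation is involved. The same holds for a local search that solves polynomially many convex programs, and the resulting estimator attains the minimax Hausdorff rate. The argument also shows that, in every dimension, optimal Delaunay triangulations of a convex polytope have no slivers outside a thin boundary layer.
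\end{abstract}

\section{Introduction}

Local sparse coding represents a point $y\in\R^d$ by nearby columns of a dictionary $A=[a_1,\dots,a_m]$. With $\Delta^m$ denoting the probability simplex, \citet{ttb} consider the weighted $\ell_1$ program
\begin{equation}\label{eq:exact}
\min_{x\in\Delta^m}\ \sum_j x_j\|y-a_j\|^2\quad\text{s.t.}\quad y=Ax.
\end{equation}
If the atoms have a unique Delaunay triangulation, the solution is supported on the Delaunay simplex containing $y$. For manifold learning they relax the constraint and learn the atoms from a data distribution $\mu$. This gives the K-Deep Simplex (KDS) problem
\begin{equation}\label{eq:kds}
\min_{A}\ \int\min_{x\in\Delta^m}\Big[\tfrac12\|y-Ax\|^2+\lambda\sum_jx_j\|y-a_j\|^2\Big]\,d\mu(y).
\end{equation}

Two gaps separate the theory of \eqref{eq:exact} from the use of \eqref{eq:kds}. First, uniqueness of the triangulation is an assumption on atoms that the user does not choose. Second, the theory gives $d+1$ nonzero coefficients, whereas on a $k$-dimensional manifold one wants $k+1$, with supports that fit together into a copy of the manifold. Dense sampling does not close these gaps. For $k\ge3$, the restricted Delaunay complex of an arbitrarily dense, well-separated sample can fail to be homeomorphic to the manifold \citep{cdr,bgo}. The intrinsic Delaunay complex has a similar defect \citep{bdgm}. The obstruction comes from nearly cospherical points and the nearly flat simplices, called slivers, that they span.

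We show that learning removes this obstruction. Suppose $k+2$ atoms are nearly cospherical. Then a region of data has two almost equally good codes, of which only one uses a given atom. When that atom moves, these data benefit from one direction of motion and can ignore the opposite one. The loss thus has a concave kink, and a minimizer has to stay a definite distance away from it.

\textbf{Related work}: The optimality of Delaunay simplices in \eqref{eq:exact} goes back to \citet{rajan}. For a fixed dictionary in general position, \citet{abadie} and \citet{mmt} show that the relaxed codes are $(d+1)$-sparse with Delaunay supports. \citet{ttmb} analyze the coding step and the dictionary step separately. These works do not describe the geometry of the minimizers of \eqref{eq:kds}.

Delaunay-based reconstruction in arbitrary dimension relies on an explicit sliver removal step, by weights or by perturbation \citep{cdr,bgo,bg}. \citet{al} combine one such method with tangent space estimation to obtain a topologically correct, minimax optimal estimator. Closest in spirit is the work of \citet{attali}. They triangulate an orientable manifold by a weighted $\ell_1$ program over chains, but their vertices are fixed and must satisfy a quantitative genericity condition.

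In mesh generation, minimizers of the integrated value of \eqref{eq:exact} are the optimal Delaunay triangulations of \citet{cx}. Minimizing this energy has long been observed to suppress slivers \citep{alliez,ch}. We know of no earlier proof that its minimizers avoid them. Known guarantees, such as that of \citet{exude}, concern procedures designed for the purpose.

\textbf{Contributions}: Theorem~\ref{thm:main} shows that a dictionary triangulates the data manifold as soon as no move of a single atom lowers \eqref{eq:kds} appreciably. It holds in every dimension and codimension, needs neither orientability nor genericity, and has constants independent of $d$. Theorem~\ref{thm:sample} applies it to an explicit algorithm run on $n\gtrsim m\log m$ noisy samples. Theorem~\ref{thm:odt} shows that optimal Delaunay triangulations have no interior slivers. Our constants are effective but deteriorate very quickly with $k$.

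\section{Proposed Model and Main Result}

Let $M\subset\R^d$ be a compact $C^2$ submanifold without boundary, of dimension $k\ge1$ and reach $\tau$. It need not be connected. We write $T_p$ for its tangent space at $p$, $\pi$ for the nearest point projection onto $M$, and $B(p,r)$ for a closed ball. We use three standard facts.
\begin{itemize}
\item[(G1)] For $p,q\in M$, $\dist(q-p,T_p)\le\|q-p\|^2/(2\tau)$.
\item[(G2)] For $p\in M$ and $u\in T_p$, $\dist(p+u,M)\le\|u\|^2/(2\tau)$.
\item[(G3)] The map $\pi$ is continuous on $\{\dist(\cdot,M)<\tau\}$. On this set, $\pi(y)=p$ if and only if $y-p\perp T_p$ and $\|y-p\|<\tau$.
\end{itemize}
For (G1) and (G3) see \citet[Theorems 4.18 and 4.8]{federer}. Fact (G2) holds because geodesics have curvature at most $1/\tau$ \citep{nsw}.

A \emph{data point} is a point of $\supp\mu$. The following model covers both densities and finite noisy samples. The length $h$ is the natural spacing of $m$ atoms.

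\begin{definition}\label{def:reg}
A probability measure $\mu$ is \emph{$(\Lambda,\eps)$-regular at scale $h$} for $m$ atoms if $h\le\eps\tau$, all data points lie within a distance $\sigma\le\eps h$ of $M$, and
\[
\Lambda^{-1}(r/h)^k\le m\,\mu(B(p,r))\le\Lambda(r/h)^k\qquad\text{for all }p\in M,\ \ \eps h\le r\le h/\eps.
\]
\end{definition}

We put $\beta=1/(2\lambda)$ and divide \eqref{eq:kds} by $\lambda$:
\[
\ell(A,y,x)=\beta\|y-Ax\|^2+\sum_jx_j\|y-a_j\|^2,\qquad F_A(y)=\min_{x\in\Delta^m}\ell(A,y,x),\qquad E(A)=\int F_A\,d\mu.
\]
A minimizing $x$ is an \emph{optimal code} of $y$. Let $A^{j\to b}$ be the dictionary with $a_j$ replaced by $b$.

\begin{definition}
A dictionary $A$ is \emph{$\eta$-stable} if both of the following hold.
\begin{itemize}
\item[(S1)] $E(A^{j\to y})\ge E(A)-\eta$ for every $j$ and every data point $y$.
\item[(S2)] For some measurable choice $x(y)$ of optimal codes, $\int\ell(A^{j\to b},y,x(y))\,d\mu\ge E(A)-\eta$ for every $j$ and every $b\in\R^d$.
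\end{itemize}
\end{definition}

Every global minimizer of $E$ is $0$-stable, with $x(y)$ taken to be the optimal code of least norm.

\begin{definition}
The \emph{support complex} $K$ consists of all subsets of supports of optimal codes of data points. We put $|K|=\{x\in\Delta^m:\supp x\in K\}$ and $\widehat M=\{Ax:x\in|K|\}$.
\end{definition}

The complex $K$ is read off from the zero pattern of the codes. Our main theorem says that it is a triangulation of $M$.

\begin{theorem}\label{thm:main}
For every $k\ge1$, $\lambda>0$ and $\Lambda\ge1$ there are $\eps,c,C>0$ with the following property. Let $\mu$ be $(\Lambda,\eps)$-regular at scale $h$ for $m$ atoms, and let $A$ be $\eta$-stable with $m\eta\le\eps^2h^2$. Put
\[
\delta=h^2/\tau+\sigma+\sqrt{m\eta}.
\]
\begin{itemize}
\item[(a)] The map $x\mapsto\pi(Ax)$ is a homeomorphism from $|K|$ onto $M$. The polyhedron $\widehat M$ is an embedded copy of $|K|$, isotopic to $M$.
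\item[(b)] The Hausdorff distance between $\widehat M$ and $M$ is at most $C\delta$.
\item[(c)] Every $k$-simplex of $\widehat M$ has diameter at most $Ch$ and volume at least $ch^k$.
\item[(d)] Every $y\in\R^d$ with $\dist(y,M)\le ch^2/\delta$ has a unique optimal code $x$, and $x\in|K|$. In particular $\|x\|_0\le k+1$. This applies to all data points.
\end{itemize}
\end{theorem}

For a global minimizer and noiseless data, $\delta=h^2/\tau$. Part (d) then holds on a tube of radius $c\tau$, which does not shrink as $m$ grows, and encoding followed by decoding maps this tube into $\widehat M$.

The rest of this section proves the theorem. We rescale lengths so that $h=1$ and multiply $\mu$ by $m$, rescaling $\eta$ accordingly. Then $\mu$ has mass $m$, and
\[
\Lambda^{-1}r^k\le\mu(B(p,r))\le\Lambda r^k\quad(\eps\le r\le1/\eps),\qquad \delta=1/\tau+\sigma+\sqrt\eta,
\]
where each of the three terms of $\delta$ is at most $\eps$. Constants depend only on $k,\lambda,\Lambda$, and $c,C$ may change from line to line. The number $\eps$ is chosen last, small in terms of all of them.

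\subsection{Location of the atoms}

Define the \emph{center} of a code $x$ at $y$ by $o=y+\beta(y-Ax)$. Expanding squares gives, for $x'\in\Delta^m$ and $u\in\R^d$,
\begin{align}
\ell(A,y,x')-\ell(A,y,x)&=\sum_j(x'_j-x_j)\|a_j-o\|^2+\beta\|Ax'-Ax\|^2,\label{eq:code}\\
\ell(A^{j\to a_j+u},y,x)-\ell(A,y,x)&=2x_j\langle a_j-o,u\rangle+(x_j+\beta x_j^2)\|u\|^2.\label{eq:atom}
\end{align}
We call the atom $a_j$ \emph{active} if $x_j>0$.

\begin{lemma}\label{lem:one}
A code is optimal if and only if every active atom is a nearest atom to its center. All optimal codes of $y$ have the same $Ax$. If $r=\dist(y,A)$, then $r^2\le F_A(y)\le(1+\beta)r^2$, and the active atoms of an optimal code lie within $(1+2\beta)r$ of $y$.
\end{lemma}

\begin{proof}
The first two claims follow from \eqref{eq:code}. Every code costs at least $\beta\|y-Ax\|^2+r^2$, and the nearest atom alone costs $(1+\beta)r^2$. This bounds $F_A(y)$, and gives $\|o-y\|\le\beta r$ for an optimal code. Active atoms are therefore within $(1+\beta)r$ of $o$.
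\end{proof}

In particular $E$ has a global minimizer. Along a minimizing sequence some atom stays bounded, so atoms outside a fixed ball are never active and can be moved into it.

Fix the codes $x(y)$ of (S2), with centers $o(y)$, and put
\[
w_j=\int x_j\,d\mu,\qquad g_j=\int x_j\,(a_j-o)\,d\mu.
\]
Then $\sum_jw_j=m$. Minimizing the integral of \eqref{eq:atom} over $u$ and using (S2) gives
\begin{equation}\label{eq:grad}
\|g_j\|^2\le(1+\beta)w_j\eta.
\end{equation}
The next lemma adapts an exchange argument from optimal quantization \citep{gruber}.

\begin{lemma}\label{lem:net}
There is a constant $R>1$ such that every point of $M$ is within $R-1$ of an atom. Moreover, $\dist(a_j,M)\le C$, $c\le w_j\le C$, and $\|a_i-a_j\|\ge c$ for $i\ne j$.
\end{lemma}

\begin{proof}
Note that $m\ge\Lambda^{-1}\eps^{-k}\ge2$. Let $\varrho=\max_{q\in M}\dist(q,A)$, attained at $p$. The data are covered by $m$ balls of radius $2\varrho+\eps$ centered on $M$, so the upper mass bound gives $\varrho\ge c$.

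Let $s_j$ be the distance from $a_j$ to the nearest other atom. Deleting $a_j$ has the same effect on $F_A$ as moving it onto that atom. By \eqref{eq:atom} and \eqref{eq:grad}, this raises $E$ by at most $\eta+2(1+\beta)w_js_j^2$.

Now insert an atom at a data point within $\eps$ of $p$, and let $r=\min\{\varrho/(8+8\beta),1/\eps\}\ge\eps$. The loss increases nowhere. On $B(p,r)$ it falls from at least $3\varrho^2/4$ to at most $\varrho^2/16$, by Lemma~\ref{lem:one}. Hence (S1) gives
\[
\varrho^2r^k/(2\Lambda)\le2\eta+2(1+\beta)w_js_j^2.
\]
Since $\eta\le\eps^2$, we obtain
\begin{equation}\label{eq:exchange}
w_js_j^2\ge c\,\varrho^2\varrho_*^k\quad\text{for all }j,\qquad\text{where }\varrho_*=\min\{\varrho,1/\eps\}.
\end{equation}

In particular $w_j>0$, so by Lemma~\ref{lem:one} each $a_j$ is within $C\varrho$ of some $p_j\in M$. At least $m/2$ indices have $w_j\le2$, and for these $s_j\ge c\varrho\varrho_*^{k/2}$. If $\varrho_*$ exceeds a large constant, the corresponding balls $B(p_j,\varrho_*)$ are disjoint, and so $(m/2)\Lambda^{-1}\varrho_*^k\le m$. Thus $\varrho_*\le C$ in any case, and $\varrho\le C$ because $\eps$ is small.

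The data at which $a_j$ is active now lie in $B(p_j,C)$. So $w_j\le C$, and \eqref{eq:exchange} gives $s_j\ge c$. By (G2) there is $q\in M$ with $\varrho<\|q-a_j\|\le C$. Its nearest atom is not $a_j$, so $s_j\le C$. Then \eqref{eq:exchange} gives $w_j\ge c$.
\end{proof}

The atoms are not constrained to lie on $M$. We show that they nearly do, using the decay of inverses of band matrices in the manner of \citet{dms}.

\begin{lemma}\label{lem:near}
Every atom is within $C\delta$ of $M$.
\end{lemma}

\begin{proof}
Let $\gamma=\max_j\dist(a_j,M)\le C$ be attained at $j=1$, and assume $\gamma>0$. Put $p=\pi(a_1)$, $\nu=(a_1-p)/\gamma$ and $u_j=\langle\nu,a_j-p\rangle$. Define
\[
(Gv)_j=\frac1{w_j}\int x_j\sum_ix_iv_i\,d\mu,\qquad f_j=\frac1{w_j}\Big(\langle\nu,g_j\rangle+(1+\beta)\int x_j\langle\nu,y-p\rangle\,d\mu\Big).
\]
The definition of $g_j$ says that $u+\beta Gu=f$. If $\|a_j-p\|\le\rho$, then (G1), \eqref{eq:grad} and Lemma~\ref{lem:net} give
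\[
|u_j|\le\gamma+2\rho^2\delta,\qquad|f_j|\le C(1+\rho)^2\delta.
\]

The operator $G$ is self-adjoint for the inner product with weights $w_j$. Its quadratic form $\int(\sum_jx_jv_j)^2d\mu$ lies between $0$ and $\sum_jw_jv_j^2$. So $Q=I-G$ has norm at most $1$. With $t=\beta/(1+\beta)$ we have $u=tQu+(1-t)f$, and hence
\[
u=t^NQ^Nu+(1-t)\sum_{i<N}t^iQ^if.
\]

The entry $G_{jl}$ vanishes unless $\|a_j-a_l\|\le C$. For $i\le N$, the number $(Q^iv)_1$ therefore depends only on the $v_j$ with $\|a_j-p\|\le CN$. These atoms have total weight at most $CN^k$, provided $\eps$ is small in terms of $N$. Since $w_1\ge c$, we get $|(Q^iv)_1|\le CN^{k/2}\max|v_j|$, with the maximum taken over these atoms. Thus
\[
\gamma=u_1\le Ct^NN^{k/2}\gamma+CN^{k/2+2}\delta.
\]
Choose the constant $N$ so that $Ct^NN^{k/2}\le1/2$.
\end{proof}

It follows that displacing a point normally to $M$ has little effect on which atoms it uses.

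\begin{lemma}\label{lem:tube}
There are constants $c,C_1$ with the following property. Suppose $\kappa=\delta\dist(y,M)\le c$. Let $x$ be an optimal code of $y$, and put $q=\pi(y)$ and $o'=q+\beta(q-Ax)$. Then $o'$ and all active atoms lie in $B(q,C_1)$, and every active atom satisfies
\[
\|a_j-o'\|^2\le\dist(o',A)^2+C_1\kappa.
\]
\end{lemma}

\begin{proof}
The point $q$ is defined because $1/\delta\le\tau$. Put $\omega_j=-2(1+\beta)\langle y-q,a_j-q\rangle$. By (G1) and Lemma~\ref{lem:near},
\[
|\omega_j|\le C\kappa(1+\|a_j-q\|^2)\le\tfrac12(1+\|a_j-q\|^2).
\]
For every code we have $\ell(A,y,x)=\ell(A,q,x)+\sum_jx_j\omega_j+(1+\beta)\|y-q\|^2$. Comparing the optimal code with the single atom nearest to $q$ gives $\|q-Ax\|\le C$, and so $\|o'-q\|\le C$.

The center of $x$ at $y$ is $o'+(1+\beta)(y-q)$. By Lemma~\ref{lem:one}, the active atoms therefore minimize $\|a_j-o'\|^2+\omega_j$. This minimum is at most $C$, which forces them to lie within $C$ of $q$. The atom nearest to $o'$ also lies within $C$ of $q$. For all of these atoms $|\omega_j|\le C\kappa$, which gives the last claim.
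\end{proof}

\subsection{Learning removes degeneracies}

We identify a simplex with its set of vertices, or with their indices. For a $k$-simplex $S\subset\R^k$ with circumcenter $o_S$ and circumradius $r_S$, write
\[
\pow_S(b)=\|b-o_S\|^2-r_S^2.
\]
The Delaunay condition is $\pow_S(b)\ge0$ for all other points $b$. A positive lower bound is called \emph{protection}, and \citet{bdg} showed that protection forces simplices to be thick. The kink in the loss will give the converse implication, that thick simplices are protected. The next lemma combines the two.

\begin{lemma}\label{lem:spread}
Given $k$ and $L,R,s,c_0>0$, there is $v>0$ with the following property. Let $P\subset\R^k$ be finite, with every point of $B(0,L+3R)$ within $R$ of $P$. Fix any Delaunay triangulation of $P$, and let $\D$ be the set of its $k$-simplices that meet the open ball $O$ of radius $L$ about $0$.
\begin{itemize}
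\item[(i)] The ball $O$ lies in $\conv P$, and $r_S\le R$ for all $S\in\D$.
\item[(ii)] Suppose that the points of $P$ in $B(0,L+3R)$ are $s$-separated, and that
\[
\pow_S(b)\ge c_0\vol(S)^{2k+2}-v\qquad\text{for all }S\in\D,\ b\in P\setminus S.
\]
Then $\vol(S)\ge v$ and $\pow_S(b)\ge v$ for all such $S$ and $b$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider an open half-space, or an open ball of radius greater than $R$, whose closure meets $O$. It contains an open ball of radius greater than $R$ centered in $B(0,L+2R)$, and hence a point of $P$. This proves (i).

By separation, $\D$ has at most $N=N(k,L,R,s)$ elements. One of them has volume at least $v_1=\vol(O)/N$. Define
\[
v_{i+1}=\min\{v_i,\ c_0v_i^{2k+3}/(16R^2)\},\qquad v=\min\{v_N,\ c_0v_N^{2k+2}/2\}.
\]
Suppose $S\in\D$ has $\vol(S)\ge v_i$ with $i\le N$. Then $\pow_S(b)\ge c_0v_i^{2k+2}/2\ge v$ for all $b\in P\setminus S$.

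Let $S'\in\D$ share a facet with $S$, and let $b$ be its remaining vertex. The function $\pow_S-\pow_{S'}$ is affine and vanishes on the facet. Its gradient has norm $2\|o_S-o_{S'}\|\le4R$. So the height of $b$ over the facet is at least $c_0v_i^{2k+2}/(8R)$. The height of $S$ over the same facet is at most $2R$, and therefore $\vol(S')\ge v_{i+1}$.

A generic segment in $O$ joins any two simplices of $\D$ by a chain of at most $N-1$ such steps. This proves (ii).
\end{proof}

We now work in a tangent chart. Fix the constant $L=2C_1+R+2$ and a point $p\in M$, which we take as the origin. A bar denotes orthogonal projection onto $T_p\cong\R^k$. Put
\[
J=\{j:\|a_j\|\le L+(5+2\beta)R\},\qquad P=\{\bar a_j:j\in J\}.
\]
Inside any ball of constant radius about $p$, the atoms, the data points and the points of $M$ are within $C\eps$ of $T_p$, by (G1) and Lemma~\ref{lem:near}. Conversely, by (G2) and regularity, each point of $T_p$ in such a ball is within $C\eps$ of a data point.

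By Lemma~\ref{lem:net}, the points $\bar a_j$, $j\in J$, are thus $c$-separated and satisfy the covering hypothesis of Lemma~\ref{lem:spread}. Let $\D$ be as in that lemma. If $y$ is a data point with $\|y\|\le L+3R$, its optimal codes are supported in $J$ by Lemma~\ref{lem:one}, and
\begin{equation}\label{eq:flat}
|\ell(A,y,x)-\ell(\bar A,\bar y,x)|\le C\eps\qquad\text{whenever }\supp x\subset J.
\end{equation}
The \emph{flat problem} is the minimization of $\ell(\bar A,\bar y,x)$ over codes supported in $J$.

\begin{lemma}\label{lem:kink}
Every $S\in\D$ satisfies $\vol(S)\ge c$ and $\pow_S(\bar a_j)\ge c$ for all $j\in J\setminus S$. Moreover, $S\in K$.
\end{lemma}

\begin{proof}
Let $S\in\D$ and $j\in J\setminus S$. Write $V=\vol(S)\le C$ and $\psi=\pow_S(\bar a_j)\ge0$. We first prove
\begin{equation}\label{eq:key}
\psi\ge cV^{2k+2}-C\eps.
\end{equation}
We may assume that $\psi\le1$ and that $V/\eps$ exceeds a large constant, since otherwise \eqref{eq:key} holds after adjusting $c$ and $C$. We have $c\le r_S\le R$, and the barycentric coordinates of $S$ have gradients of norm at most $C/V$.

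\emph{Two nearly optimal codes.} Let $z_S$ be the centroid of $S$, and put $y_S=(o_S+\beta z_S)/(1+\beta)$. This is the centroid of the cell of $S$ in the mixed complex of \citet{edel}. Let $U$ be the set of data points in $B(y_S,c_1V)$, where $c_1$ is a small constant. Since $y_S$ is within $C\eps$ of $M$, regularity gives $cV^k\le\mu(U)\le C$.

For $y\in U$, put $z=((1+\beta)\bar y-o_S)/\beta$, and let $x^\circ$ be its vector of barycentric coordinates in $S$. As $\|z-z_S\|\le Cc_1V$, we can choose $c_1$ so that $x_i^\circ\ge1/(2k+2)$ for all $i\in S$. The center of $x^\circ$ in the flat problem is $o_S$. So \eqref{eq:code} gives, for every code $x$ supported in $J$,
\begin{equation}\label{eq:excess}
\ell(\bar A,\bar y,x)-\ell(\bar A,\bar y,x^\circ)=\sum_ix_i\pow_S(\bar a_i)+\beta\|\bar Ax-z\|^2.
\end{equation}
In particular $x^\circ$ solves the flat problem.

Let $\alpha$ be the vector of signed barycentric coordinates of $\bar a_j$ in $S$, so that $|\alpha_i|\le C/V$. Take $\theta=c_2V$ with $c_2$ small. Then $x'=x^\circ+\theta(e_j-\alpha)$ lies in $\Delta^m$ and satisfies $\bar Ax'=z$. Its excess in \eqref{eq:excess} is $\theta\psi\le\psi$. By \eqref{eq:flat},
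\begin{equation}\label{eq:two}
\ell(A,y,x^\circ)\le F_A(y)+C\eps,\qquad\ell(A,y,x')\le F_A(y)+\psi+C\eps.
\end{equation}
Here $x^\circ_j=0$ and $x'_j=\theta$. The center of $x'$ for $A$ and $y$ is within $C\eps$ of $o_S$.

\emph{Moving the atom both ways.} Let $\nu$ be the unit vector pointing from $\bar a_j$ to $o_S$, and let $0<\rho\le1$. Choose data points $a_j+u_+$ and $a_j+u_-$ with $\|u_\pm\mp\rho\nu\|\le C\eps$. Put
\[
A_\pm=A^{j\to a_j+u_\pm},\qquad H=F_{A_+}+F_{A_-}-2F_A.
\]
At an arbitrary data point, use the code $x(y)$ for both $A_+$ and $A_-$. Since $\|u_++u_-\|\le C\eps$, identity \eqref{eq:atom} gives
\[
H(y)\le C(\rho^2+\eps)\,x_j(y).
\]
At $y\in U$, use $x'$ for $A_+$ and $x^\circ$ for $A_-$. By \eqref{eq:atom}, \eqref{eq:two} and $\|\bar a_j-o_S\|\ge r_S$,
\[
H(y)\le\psi-2\theta\rho\,r_S+C(\rho^2+\eps).
\]
Integrate the second bound over $U$ and the first over its complement. Condition (S1) and $w_j\le C$ give
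\[
-2\eta\le\int H\,d\mu\le C(\psi+\rho^2+\eps)-cV^{k+1}\rho.
\]
Taking $\rho$ to be a small constant multiple of $V^{k+1}$ proves \eqref{eq:key}.

\emph{Conclusion.} For small $\eps$, inequality \eqref{eq:key} is the hypothesis of Lemma~\ref{lem:spread}(ii), which gives both lower bounds. Now let $x$ be an optimal code of some $y\in U$. By \eqref{eq:flat}, its excess in \eqref{eq:excess} is at most $C\eps$. So $x$ has mass at most $C\eps$ outside $S$, and $\|\bar Ax-z\|\le C\sqrt\eps$. Since $\vol(S)\ge c$, it follows that $x_i\ge x_i^\circ-C\sqrt\eps>0$ for all $i\in S$. Hence $S\in K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work in the chart at $p\in M$. We begin with a claim. \emph{If $\kappa=\delta\dist(y,M)$ is below a small constant and $\|\pi(y)-p\|\le C_1+1$, then $y$ has a unique optimal code, and its support lies in a simplex of $\D$.} Data points satisfy the condition on $\kappa$, since for them $\kappa\le3\eps^2$.

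Let $o'$ be as in Lemma~\ref{lem:tube}. It is the same for all optimal codes of $y$, and it lies within $C\eps$ of $T_p$. Let $b$ be a point of $P$ nearest to $\bar o'$. Then $\|b\|\le2C_1+1+R<L$. So $b$ is interior to $\conv P$, all Delaunay $k$-simplices with vertex $b$ belong to $\D$, and the Voronoi cell of $b$ is the convex hull of their circumcenters. By Carath\'eodory's theorem, $\bar o'$ is a convex combination of these circumcenters in which some $o_S$ has weight at least $1/(k+1)$.

Let $a_j$ be active, so that $j\in J$. The affine function $\phi(u)=\|\bar a_j-u\|^2-\|b-u\|^2$ takes the value $\pow_{S'}(\bar a_j)\ge0$ at each of these circumcenters $o_{S'}$. If $j\notin S$, Lemma~\ref{lem:kink} gives $\phi(\bar o')\ge c/(k+1)$. But Lemma~\ref{lem:tube} gives $\phi(\bar o')\le C(\kappa+\eps)$. So every optimal code is supported in $S$. The atoms of $S$ are affinely independent and $Ax$ is determined by $y$, so the code is unique. This proves the claim.

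Taking $p=\pi(y)$, the claim and Lemma~\ref{lem:kink} give (d). They also show that every $k$-simplex of $K$ belongs to $\D$ in some chart. Projection does not increase volume, and the diameter is at most $2C_1$ by Lemma~\ref{lem:tube}. This gives (c).

Next let $x\in|K|$. Its support lies in that of the code of a data point $y$. Put $q=\pi(y)$. The atoms in this support lie within $C_1$ of $q$ and, by (G1) and Lemma~\ref{lem:near}, within $C\delta$ of $q+T_q$. The same holds for $Ax$, and (G2) gives
\begin{equation}\label{eq:haus}
\dist(Ax,M)\le C\delta.
\end{equation}
Thus $x\mapsto\pi(Ax)$ is defined and continuous on $|K|$.

Suppose $\pi(Ax)=p$. Then $\|q-p\|\le C_1+1$, so by the claim $\supp x$ lies in a simplex of $\D$ in the chart at $p$. By (G3), $\bar Ax=0$. Hence $x$ is the vector of barycentric coordinates of the origin in the Delaunay triangulation of $P$, and there is only one such vector. Conversely, this vector lies in $|K|$ by Lemma~\ref{lem:kink}. It satisfies $Ax-p\perp T_p$ and $\|Ax-p\|\le C\eps$, so $\pi(Ax)=p$.

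The map is therefore a continuous bijection between compact metric spaces, and hence a homeomorphism. The maps $x\mapsto(1-t)Ax+t\,\pi(Ax)$, $0\le t\le1$, all have the same composition with $\pi$, so they form an isotopy of embeddings. This proves (a). Surjectivity and \eqref{eq:haus} give (b).
\end{proof}

\section{Dictionary Learning Algorithm}

Problem \eqref{eq:kds} is not convex, but Theorem~\ref{thm:main} does not require a global minimizer. Let $\mu$ be the empirical measure of $Y=\{y_1,\dots,y_n\}$, and fix a tolerance $\eta>0$. We start from any $m$ data points and repeat the steps below. They add to alternating minimization an exchange step of the kind used for $k$-means by \citet{kanungo}.

\textbf{Encoder:} Compute an optimal code of each $y_i$. Each is a convex quadratic program in $m$ variables.

\textbf{Atom update:} With the codes fixed, \eqref{eq:atom} shows that the best position of an atom with $w_j>0$ is $a_j-g_j/\int(x_j+\beta x_j^2)\,d\mu$. If one such update lowers the loss by more than $\eta$, perform it and return to the encoder.

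\textbf{Exchange:} Otherwise, if $E(A^{j\to y_i})<E(A)-\eta$ for some $i$ and $j$, make this replacement and return to the encoder. If there is no such pair, stop.

The output is $\eta$-stable by construction. By Lemma~\ref{lem:one}, there are at most $(1+\beta)\operatorname{diam}(Y)^2/\eta$ updates, and each round solves $O(mn^2)$ quadratic programs. The algorithm uses neither $k$ nor any tangent space. It remains to check that random samples are regular.

\begin{theorem}\label{thm:sample}
For every $k\ge1$, $\lambda>0$ and $\Lambda_0\ge1$ there are $c,C>0$ with the following property. Let $q_1,\dots,q_n$ be independent samples from a density on $M$ with values between $1/(\Lambda_0\vol M)$ and $\Lambda_0/\vol M$. Let $y_i$ be arbitrary points with $\|y_i-q_i\|\le\sigma$. Put $h=(\vol M/m)^{1/k}$, and assume
\[
h\le c\tau,\qquad\sigma\le ch,\qquad n\ge Cm\log m.
\]
With probability at least $1-e^{-cn/m}$, conclusions (a)--(d) of Theorem~\ref{thm:main} hold with $\delta=h^2/\tau+\sigma$, for every global minimizer of the empirical loss and for every output of the algorithm with $\eta\le h^4/(m\tau^2)$.
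\end{theorem}

\begin{proof}
We use the standard fact that, for $p\in M$ and $r\le\tau/4$, the ratio $\vol(M\cap B(p,r))/r^k$ lies between two positive constants depending only on $k$ \citep{nsw,al}.

Let $\eps$ be a small constant. Take a maximal $(\eps h/4)$-separated subset of $M$, and partition $M$ into its Voronoi cells. Each cell has diameter at most $\eps h/2$ and probability at least $c\eps^k/m$. By Chernoff's inequality and a union bound, every cell contains between half and twice its expected number of $q_i$, except with probability $Cm\eps^{-k}\exp(-c\eps^kn/m)$.

Assume $\sigma\le\eps h/4$ and $h\le\eps\tau/8$, and let $\eps h\le r\le h/\eps$. If the cell of $q_i$ meets $B(p,r/4)$, then $y_i\in B(p,r)$. If $y_i\in B(p,r)$, then the cell of $q_i$ lies in $B(p,2r)$. Hence Definition~\ref{def:reg} holds with a $\Lambda$ that depends on $k$ and $\Lambda_0$ but not on $\eps$. Take for $\eps$ the value that Theorem~\ref{thm:main} assigns to this $\Lambda$, and note that $\sqrt{m\eta}\le h^2/\tau\le\eps h$.
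\end{proof}

For a fixed manifold and large $m$, the choice $\eta=m^{-6}$ is admissible, so the number of quadratic programs is polynomial in $n$. Taking $m$ to be a small multiple of $n/\log n$ gives Hausdorff error
\[
O\big((\log n/n)^{2/k}+\sigma\big).
\]
The first term is the minimax rate for noiseless samples \citep{kz}. For noise levels between $h^2$ and $h$, the bound in Theorem 7 of \citet{al} has order $\sigma^2/h^2$, while the one above has order $\sigma$.

\section{Applications}

\subsection{Application: Clustering}

KDS clusters data through a similarity graph built from the codes. For a stable dictionary this graph separates the components exactly, and the codes also reveal the dimension.

\begin{corollary}
On the event of Theorem~\ref{thm:sample}, join $y_i$ and $y_l$ when $\langle x(y_i),x(y_l)\rangle>0$. Two data points lie in the same component of this graph if and only if they were sampled from the same component of $M$. Moreover, $k=\max_i\|x(y_i)\|_0-1$.
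\end{corollary}

\begin{proof}
The supports of the codes generate $K$. So the components of the graph correspond to those of $|K|$, and by (a) to those of $M$. The point $\pi(Ax(y_i))$ is within $Ch$ of $q_i$. Distinct components of $M$ are at least $2\tau$ apart, so these two points lie on the same component. Finally, $K$ has dimension $k$ by (a).
\end{proof}

\subsection{Application: Mesh generation}

The same mechanism works for the exact program \eqref{eq:exact}. Let $\Omega\subset\R^k$ be a convex polytope with nonempty interior. For a finite set $P$ with $\conv P=\Omega$, let $V_P(y)$ be the value of \eqref{eq:exact} with atoms $P$. The function $V_P+\|\cdot\|^2$ is convex, and its graph is the lower convex hull of the lifted points $(a,\|a\|^2)$. On a Delaunay cell $T$ we have $V_P=-\pow_T$.

Thus $\int_\Omega V_P$ is the $L^1$ error of piecewise linear interpolation of $\|y\|^2$. Its minimizers subject to $|P|\le m$ are the vertex sets of the \emph{optimal Delaunay triangulations} of \citet{cx}.

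\begin{theorem}\label{thm:odt}
There are $c,C>0$, depending only on $\Omega$, with the following property. Let $m\ge C$ and $h=m^{-1/k}$, and let $P$ minimize $\int_\Omega V_P$ subject to $|P|\le m$. Let $S$ be a $k$-simplex of a Delaunay triangulation of $P$ that contains a point at distance at least $Ch$ from $\partial\Omega$. Then
\[
r_S\le Ch,\qquad\vol(S)\ge ch^k,\qquad\pow_S(b)\ge ch^2\quad\text{for all }b\in P\setminus S.
\]
In particular, outside this boundary layer the triangulation is unique and has no slivers.
\end{theorem}

\begin{proof}
Rescale so that $h=1$. Let $\Omega_\rho$ be the set of points of $\Omega$ at distance at least $\rho$ from $\partial\Omega$. For an atom $a$ in the interior of $\Omega$, let $x_a$ be its hat function in the triangulation, and put $w_a=\int x_a$ and $D_a=V_{P\setminus a}(a)$. Substituting the code of $a$ in $P\setminus a$ for $a$ itself gives
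\[
V_{P\setminus a}\le V_P+x_aD_a.
\]

\emph{An exchange inequality.} Let $B(p,\rho)\subset\Omega$, and put
\[
W=\max_{B(p,\rho)}V_P+D_a+2\rho^2,\qquad\theta=V_P(p)/(2W).
\]
Let $P'$ be $P$ with $a$ replaced by $p$. The convex function $V_{P'}+\|\cdot-p\|^2$ vanishes at $p$ and is at most $W-\rho^2$ on $B(p,\rho)$. So $V_{P'}\le\theta(W-\rho^2)$ on $B(p,\theta\rho)$. By convexity of $V_P+\|\cdot-p\|^2$, we have $V_P\ge V_P(p)-\theta\rho^2$ on half of $B(p,\theta\rho)$. On this half, $V_P-V_{P'}\ge V_P(p)/2$. Elsewhere $V_{P'}-V_P\le x_aD_a$. Minimality of $P$ gives
\begin{equation}\label{eq:odtex}
w_aD_a\ge c\,V_P(p)\big(\rho V_P(p)/W\big)^k.
\end{equation}

\emph{Atoms in a well-covered region.} Suppose that $B(a,10R)\subset\Omega$ for some $R>0$, and that each point of this ball is within $R$ of $P$. Then $w_a\le CR^k$ by Lemma~\ref{lem:spread}(i). Also, an open ball that avoids $P\setminus a$ and has $a$ in its closure has radius at most $3R$. Otherwise it would contain two disjoint open balls of radius $3R/2$ centered in $B(a,5R)$, and one of them would avoid $P$. If $T$ is a Delaunay cell of $P\setminus a$ containing $a$, then
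\begin{equation}\label{eq:removal}
D_a=r_T^2-\|a-o_T\|^2\le\min\{9R^2,\ 6R\dist(a,P\setminus a)\}.
\end{equation}

\emph{Covering.} Regular subdivision of a fixed triangulation of $\Omega$ shows that $\int V_P\le Cm$. For fixed $N$ and large $m$, some cube of side $N$ in $\Omega$ therefore has $\int V_P\le CN^k$, with $C$ independent of $N$. Since $V_P\ge\dist(\cdot,P)^2$, for large $N$ every point of this cube is within $CN^{k/(k+2)}$ of $P$. Fix $N$ so large that the previous paragraph applies to the atom $a^*$ nearest the center of the cube. Then $w_{a^*},D_{a^*}\le C$.

Let $y_0\in\Omega_1$ with $V_P(y_0)\ge1$. Let $p$ maximize $V_P(y)(1-\|y-y_0\|)^k$ over $B(y_0,1)$, and put $\rho=(1-\|p-y_0\|)/2$. Then $V_P(p)(2\rho)^k\ge V_P(y_0)$, and $V_P\le2^kV_P(p)$ on $B(p,\rho)$. For $a=a^*$ we thus have $W\le CV_P(p)$, and \eqref{eq:odtex} gives $V_P(y_0)\le C$. Hence $V_P\le R^2$ on $\Omega_1$ for a constant $R\ge1$, and every point of $\Omega_1$ is within $R$ of $P$.

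\emph{Separation.} Since $|P|\le m$ and $\vol(\Omega_2)\ge cm$, some $p\in\Omega_2$ has $V_P(p)\ge\dist(p,P)^2\ge c$. Apply \eqref{eq:odtex} with this $p$, with $\rho=1$, and with any atom $a\in\Omega_{11R}$. It gives $D_a\ge c$. By \eqref{eq:removal}, $\dist(a,P\setminus a)\ge c$.

\emph{The kink.} Let $S$ meet $\Omega_{20R}$, so that $c\le r_S\le R$. Let $b\in P\setminus S$ have $\psi=\pow_S(b)\le1$. Then $b\in\Omega_{11R}$. Adding a point $u\in\Omega$ to $P\setminus b$ lowers the energy by
\[
\Gamma(u)=\frac1{k+1}\sum_T\vol(T)\max\{0,-\pow_T(u)\},
\]
where $T$ runs over the $k$-dimensional Delaunay cells of $P\setminus b$. Indeed, the region between the two lower hulls is a union of pyramids with apex $(u,\|u\|^2)$, one over each facet visible from that point. By minimality, $b$ maximizes $\Gamma$.

Let $\nu$ be the unit vector from $b$ to $o_S$, and let $0<\rho\le1$. Consider the contribution of each cell to
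\[
(k+1)\big[\Gamma(b+\rho\nu)+\Gamma(b-\rho\nu)-2\Gamma(b)\big]\le0.
\]
A cell with $\pow_T(b)<0$ contributes at least $-2\rho^2\vol(T)$. Such cells lie in $B(b,6R)$, so their total contribution is at least $-C\rho^2$. Every other cell contributes a nonnegative amount. The cell containing $S$ has the same circumsphere as $S$, and contributes at least $\vol(S)(2\rho r_S-\rho^2-\psi)$. Therefore
\[
\vol(S)\,(2\rho r_S-\rho^2-\psi)\le C\rho^2.
\]
Taking $\rho$ to be a small multiple of $\vol(S)$ gives $\psi\ge c\vol(S)$. Since $\vol(S)\le C$, we get $\psi\ge c\vol(S)^{2k+2}$, and this also holds when $\psi>1$. Lemma~\ref{lem:spread}, applied with $L=1$ about any point of $\Omega_{21R}$, completes the proof.
\end{proof}

\section{Conclusion}

We have shown that a dictionary learned with the weighted $\ell_1$ penalty has the Delaunay structure that earlier analyses assumed. Its codes have sparsity governed by the intrinsic dimension, and their supports triangulate the data manifold. A simple local search finds such a dictionary and attains the minimax rate.

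The proof needs both terms of the loss. In the $k$-means limit $\lambda\to\infty$, the region with two competing codes shrinks to a point, and optimal configurations may well be degenerate. For example, the optimal lattice quantizer in dimension four is $D_4$ \citep{liu}, whose Delaunay cells are cross-polytopes. Our results do not cover arbitrary stationary points of gradient descent, training noise larger than the spacing of the atoms, or simplices next to a boundary. These cases, and constants of practical size, remain open.

\end{document}
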